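# Online Sequential Channel Accessing Control: Near-Optimal Convergence in Every Slot

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sequential sensing, probing and accessing (*s*-SPA), a user examines up to $K$ of $N$ channels per slot and must learn both a sensing order and an accessing rule. Yang *et al.* stated that their IE-OSP policy converges to the optimal strategy with probability at least $(1-\delta)^{2(N-1)}$, with no rate. We show that this bound can fail when $K=1$, and we prove a stronger guarantee for a new policy. For independent channels with rates normalized to $[0,1]$, with probability at least $1-\delta$, the strategy used in every slot $j$ loses expected throughput at most
$$O\left(\sqrt{\frac{N\ln(eN/K)+(N/K)\ln(\ln(3j)/\delta)}{j}}\right).$$
Thus the confidence term is multiplied by $N/K$ rather than $N$. For $K\ge2$ and $\delta\le1/25$, a lower bound on Rayleigh channels with capped SNR matches this rate apart from the factor $\ln(eN/K)$ and the iterated logarithm. The result is statistical: we do not give an efficient implementation.

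**Index Terms**—Opportunistic spectrum access, sequential sensing, optimal stopping, online learning, last-iterate convergence.

## I. Introduction

A secondary user can raise its throughput by examining several channels before it transmits. Each examination uses up part of the slot, so the user must choose an order and decide when to stop. With known statistics, this is an optimal stopping problem (OSP). With unknown statistics, the same decisions also determine which channels the user learns about.

Yang *et al.* [1] formulated this learning problem and proposed the optimistic policy IE-OSP. Their Theorem 1 asserts convergence to the optimal strategy with probability at least $(1-\delta)^{2(N-1)}$, or $(1-\delta)^{2(N-K)}$ if every channel is sometimes busy. These bounds give no rate, and for fixed $K$ they decay exponentially in $N$.

Later work on stochastic probing [8], [9] yields expected regret $O(\sqrt{NL}\ln^{3/2}(2NL))$ over $L$ slots. However, small regret does not imply convergence, because it allows poor strategies at arbitrarily late times. We seek one event of high probability on which every strategy used is nearly optimal. We make two contributions.

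First, we present a model elimination policy, ME-OSP, for independent channels with bounded rates. It converges with probability at least $1-\delta$ for every $N$, at the rate displayed in the abstract (Theorem 1). If $K=N$ and every channel is sometimes busy, it also converges almost surely. Summing the rate improves the regret bounds of [8], [9] for *s*-SPA, although without their oracle efficiency.

Second, we establish limits. For $K=1$, the worst-case convergence probability of IE-OSP is at most $1/N$ for every $\delta$ (Proposition 1). For $K\ge2$ and $\delta\le1/25$, the terms $N$ and $(N/K)\ln(1/\delta)$ are necessary for every policy (Theorem 2).

Section II reviews related work, and Section III gives the model. Section IV studies optimal strategies and the failure of IE-OSP. Section V presents and analyzes ME-OSP. Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

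### A. Sequential Accessing With Known Statistics

Sabharwal *et al.* [2] derived stopping rules for opportunistic band selection. Jiang *et al.* [3] optimized the sensing order by dynamic programming. We use this optimum as the benchmark. Our Lemma 2 adapts Samuel-Cahn's single-threshold argument for prophet inequalities [4].

### B. Online Learning of Stopping and Probing Strategies

Gatmiry *et al.* [5] obtained regret $\tilde O(\mathrm{poly}(N)\sqrt L)$ for prophet inequalities and Pandora's box. Agarwal *et al.* [6] treated general monotone problems. Liu *et al.* [7] reached $\tilde O(\sqrt{NL})$ for the first two problems. Hu and Ghuge [8] and Zhuo and Nagarajan [9] extended this rate to strongly monotone problems, which include *s*-SPA.

The closest technique is due to Wang [10]. For a *fixed* order, he obtains regret $O(\sqrt L\ln^2(eNL))$ by exploring with near-optimal mixtures and exploiting nested observation prefixes. We use both the idea of near-optimal exploration and that of nested prefixes. In our problem, different orders do not have nested prefixes, and every individual strategy must be good.

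Our criterion is the *uniform last-iterate* guarantee of Liu *et al.* [11], who attain it by elimination in bandits and tabular Markov decision processes. The natural state of *s*-SPA includes the set of sensed channels, so a direct tabular treatment has exponentially many states.

We also borrow variance-sensitive confidence bands [7], [12], and the optimal design argument [14] used in policy elimination [13]. Failures of optimism with a fixed confidence level are studied in [15]. The use of success probabilities of order $1/K$ in lower bounds follows work on cascading bandits [16].

*Remark:* The main new step is a schedule that tests all plausible orders at a cost proportional to $N/K$ (Lemma 6). We know of no earlier uniform last-iterate bound, polynomial in $N$ and $K$, for learning the order and thresholds together.

## III. System Model and Problem Formulation

There are $N\ge2$ channels. One sensing step takes a fraction $\beta\in(0,1)$ of a slot. As in [1], put
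$$K=\min\{N,\lfloor1/\beta\rfloor\},\qquad c_k=1-k\beta .$$
Note that $\beta\le1/K$, and that $c_k<0$ whenever $K<k\le N$.

Sensing channel $i$ reveals its normalized rate $X_i\in[0,1]$, which is zero if the channel is busy. Rates are independent across channels and slots. Channel $i$ has a fixed, unknown distribution function $F_i$.

In the *Rayleigh model*, channel $i$ is idle with probability $\theta_i$, and its SNR $q_i$ is exponential with mean $\gamma_i$. Using the cap $q_{\max}$ of [1], an idle channel has
$$X_i=\frac{\ln(1+\min\{q_i,q_{\max}\})}{\ln(1+q_{\max})}.$$
Our upper bound allows arbitrary $F_i$ on $[0,1]$.

A *strategy* $\pi$ consists of distinct channels $\phi_1,\dots,\phi_K$ and thresholds $t_1,\dots,t_K\in[0,1]$. It accesses at the first step $k$ with $X_{\phi_k}>t_k$ and earns $c_kX_{\phi_k}$. If there is no such step, it earns zero. Only sensed channels are observed.

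A *model* $M=(M_1,\dots,M_N)$ is a vector of distribution functions on $[0,1]$. Let $V^M(\pi)$ be the expected reward of $\pi$ under $M$, and define
$$p_i^M(x)=1-M_i(x),\qquad g_i^M(t)=E^M(X_i-t)^+=\int_t^1p_i^M(x)\,dx .$$

A learning policy chooses a strategy $\pi_j$ from the history before slot $j$. Its loss and regret are
$$\Delta_j=\max_\pi V^F(\pi)-V^F(\pi_j),\qquad \mathrm{Reg}(L)=\sum_{j\le L}\Delta_j .$$
The policy *converges* if $\Delta_j\to0$. Since there are finitely many orders, it then uses only optimal orders from some slot onward.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

## IV. Understanding Convergence in *s*-SPA

### A. Optimal Strategy Under a Given Model

Set $U_{K+1}=0$. For a set $R$ of unsensed channels, define
$$U_k(R)=\max_{i\in R}E^M\max\{c_kX_i,\,U_{k+1}(R\setminus\{i\})\}.$$
Starting from all channels and taking the smallest maximizing index at each step gives an order whose every tail is optimal. Let $\Lambda_k$ be the values of $U_k$ along this order. The optimal strategy $\pi_M$ uses $t_k=\Lambda_{k+1}/c_k$, with $t_K=0$.

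For this strategy, write
$$p_k=p^M_{\phi_k}(t_k),\quad g_k=g^M_{\phi_k}(t_k),\quad Q_k=\prod_{l<k}(1-p_l),\quad A_k=c_kQ_k .$$
Thus $Q_k$ is the probability of reaching step $k$. We add a superscript $M$ when needed. Given another model $M'$, primed quantities refer to the *same strategy* $\pi_M$ evaluated under $M'$.

**Lemma 1:** For all $k,\kappa\le K$,
$$\sum_{l\ge k}A_lg_l\le A_k,\qquad \sum_{l\le K}\ln(1+Kg_l)\le3K,\tag{1}$$
$$|V^{M'}(\pi_M)-V^M(\pi_M)|\le\sum_{l\le\kappa}c_lQ'_l|g'_l-g_l|+Q'_{\kappa+1}\mathbf 1\{\kappa<K\}.\tag{2}$$

*Proof:* Since $\Lambda_l=\Lambda_{l+1}+c_lg_l$, we have $\sum_{l\ge k}c_lg_l=\Lambda_k\le c_k$. As $Q_l$ is nonincreasing, the first inequality follows.

For $l<K$, we have $\ln(1+Kg_l)\le\ln(1/c_l)+Kc_lg_l$ and $c_l\ge1-l/K$. Each of the two terms therefore sums to at most $K$. The term $l=K$ is also at most $K$.

Finally, let $\Lambda'_l$ be the value of $\pi_M$ from step $l$ under $M'$. Using $c_lt_l=\Lambda_{l+1}$,
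$$\Lambda'_l-\Lambda_l=c_l(g'_l-g_l)+(1-p'_l)(\Lambda'_{l+1}-\Lambda_{l+1}).\tag{3}$$
Iterating through step $\kappa$ proves (2). ∎

The next lemma shows that an optimal strategy cannot leave many valuable channels unsensed.

**Lemma 2:** Let $R$ be the complement of $\{\phi_1,\dots,\phi_k\}$. Then
$$\sum_{i\in R}\big(c_kg_i^M(t_k)-\beta\big)^+\le c_k .$$

*Proof:* If $k=K$, either $R$ is empty or $c_K<\beta$, so the sum is zero. Suppose $k<K$, and write $c=c_k$ and $t=t_k$. List the channels of $R$ with $d_i:=cg_i^M(t)-\beta>0$ as $i_1,\dots,i_b$. We may assume $b\ge1$.

After step $k$, sense these channels in turn with the common threshold $t$. Let $y_l$ be the probability of rejecting the first $l-1$ of them. Steps beyond $K$ have negative coefficients, so omitting them cannot lower the reward. Optimality of the tail gives
$$ct=\Lambda_{k+1}\ge\sum_{l\le b}y_l(c-l\beta)E^M[X_{i_l}\mathbf 1\{X_{i_l}>t\}]\ge ct(1-y_{b+1})+\sum_{l\le b}y_ld_{i_l}.$$
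The last step uses $X_i\le1$ and $\sum_l l(y_l-y_{l+1})\le\sum_ly_l$.

Hence $0<\sum_ly_ld_{i_l}\le cty_{b+1}$. Divide by $y_{b+1}$ and use $y_l\ge y_{b+1}$. ∎

### B. Failure of a Fixed Confidence Level

The proof in [1] applies a fixed-sample inequality at the sample size where a channel is abandoned. That size depends on the data, and the conclusion can fail.

**Proposition 1:** Let $\beta>1/2$, so that $K=1$. For every $N\ge2$, $\delta\in(0,1)$ and $\zeta>0$, there is a Rayleigh instance on which IE-OSP converges with probability at most $1/N+\zeta$.

*Proof:* Let every $\theta_i=1$. After initialization, IE-OSP selects the channel with the largest index
$$I_i(n)=\min\Big\{q_{\max},\ \hat\gamma_i(n)+q_{\max}\sqrt{\ln(1/\delta)/(2n)}\Big\},$$
where $\hat\gamma_i(n)$ averages that channel's $n$ samples. The argument applies whether or not the samples are capped.

First give all channels the same $\gamma<q_{\max}$, and let $\mu$ be the mean of one sample. Almost surely $I_i(n)\to\mu$. By the law of the iterated logarithm, $I_i(n)<\mu$ for some $n$. Thus $I_i^*=\inf_nI_i(n)$ is attained below $q_{\max}$. It has no atoms, since no $I_i(n)$ has an atom there.

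By symmetry, $\Pr[I_1^*<\max_{i\ge2}I_i^*]=1-1/N$. So for some $n_0$, the event
$$\min_{n\le n_0}I_1(n)<\max_{i\ge2}I_i^*$$
has probability at least $1-1/N-\zeta/2$. On this event, channel 1 is sensed at most $n_0$ times.

Now increase $\gamma_1$ so slightly that the law of its first $n_0$ samples changes by at most $\zeta/2$ in total variation. Channel 1 becomes uniquely optimal, yet it is abandoned with probability at least $1-1/N-\zeta$. ∎

For $N=2$ and $\delta=0.1$, this contradicts the bound $0.81$ asserted in [1].

### C. Challenges

To be good in every slot, a policy must explore using only good strategies. This raises two difficulties.

1. The probability of reaching a channel depends on the unknown laws of the channels before it.
2. Testing each channel separately costs a factor $N$. To obtain $N/K$, observations must be shared among strategies with different orders.

## V. ME-OSP Algorithm

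### A. Algorithm Description

ME-OSP maintains a set $\mathcal M$ of models, initially containing all models. Fix a sufficiently large absolute integer $B$. In phase $r=1,2,\dots$, put
$$\epsilon=2^{-r},\qquad H=\lceil12K\ln(eN/K)+2\ln(r^2/\delta)\rceil,\qquad m=BH/\epsilon^2 .$$

**Records and elimination.** A *record* for channel $i$ is the empirical distribution function $\hat F$ of $n$ fresh observations, where $n$ is fixed before they are taken. Each channel gets at most two records per phase, always with $n\ge BH$. For $u\ge1/K$ and $z\ge1$, define
$$\psi(u,z,n)=\sqrt{\frac{u(z+\ln(Ku))}{n}}+\frac zn .$$
This function is increasing and concave in $u$, because its first term is a geometric mean of nonnegative increasing concave functions.

The *score* of $M$ on the record is the least $z\ge1$ such that
$$|\hat F(x)-M_i(x)|\le6\psi\big(p_i^M(x)+1/K,z,n\big)\quad\text{for all }x\in[0,1].\tag{4}$$
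Whenever records are formed, a model remains in $\mathcal M$ only if it passes two tests on the records of the current phase.

- For every set of at most $K$ channels, its scores on their records sum to at most $H$.
- For every record and every $x$, with $h=H/n$,
$$|\hat F(x)-M_i(x)|\le16(M_i(x)+h)^{2/3}h^{1/3}.\tag{5}$$

Call step $k$ of $\pi_M$ *active* if $Q_k^M\ge\epsilon$. If channel $i$ is used at an active step $k$, let $\rho_i^M$ be $Q_k^M$ rounded down to a power of two. Otherwise let $\rho_i^M=0$.

**Stage 1: Batch the channels that are cheap to skip.** Choose $G\in\mathcal M$ and put
$$b_i^G=\Pr\nolimits^G[\pi_G\text{ accesses }i]+1/K .$$
These numbers sum to at most $2N/K$. Call $i$ *light* if $b_i^G\le\epsilon$, and *heavy* otherwise. There are at most $2N/(K\epsilon)$ heavy channels.

Greedily divide the light channels into batches of total weight at most $2\epsilon$, with all but one having weight at least $\epsilon$. Each batch $S$ has $|S|\le2\epsilon K\le K$.

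For each batch, use the following strategy for $BH/\epsilon$ slots. Sense $S$ without accessing, then follow $\pi_G$ with $S$ deleted, ending at step $K$. Give each channel of $S$ a record of size $BH/\epsilon$.

**Stage 2: Reach the heavy channels.** This stage follows the pattern of Dijkstra's algorithm. For each $M\in\mathcal M$, consider the first channel $i$ of $\pi_M$ without a record. Among these pairs, choose one with the largest $\rho_i^M$. End the stage if there is no pair or this value is zero.

Otherwise, use $\pi_M$ for $8BH/\epsilon$ slots and record the first $2BH\rho_i^M/\epsilon$ observations of $i$. Update $\mathcal M$ and repeat.

**Stage 3: Share observations among orders.** The whole stage is planned from the current set $\mathcal M$. For $1\le s\le r$, say that step $k$ of $\pi_M$ has *level* $s$ if $2^{-s}<A_k^M\le2^{1-s}$.

For each level that occurs, choose $G^s\in\mathcal M$ and a level-$s$ step $k_s$ of $\pi_{G^s}$. Choose them so that its threshold $\tau_s$ is within $1/K$ of the infimum of all level-$s$ thresholds over $\mathcal M$. Let $R_s$ be the set of channels outside the first $k_s$ steps of $\pi_{G^s}$. Define
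$$\omega_i=\frac1K+\epsilon\mathbf 1\{i\text{ heavy}\}+\sum_{s:\,i\in R_s}Q_{k_s}^{G^s}\big(c_{k_s}g_i^{G^s}(\tau_s)-\beta\big)^+ .$$
By Lemma 2,
$$1\le W:=\sum_i\omega_i\le\frac{3N}K+\sum_{s\ge1}2^{1-s}\le\frac{5N}K .\tag{6}$$

There are finitely many vectors $\rho^M$ with $M\in\mathcal M$. Let $\bar\rho$ maximize $\sum_i\omega_i\ln\bar\rho_i$ over their convex hull, omitting coordinates that vanish on the whole hull. By Carathéodory's theorem, $\bar\rho=\sum_M\lambda_M\rho^M$ with at most $N+1$ models.

Use each such $\pi_M$ for $\lceil\lambda_MWm\rceil$ slots, and each $\pi_{G^s}$ for $\lceil2^{-s/2}m\rceil$ slots. Let $\nu_i$ be the sum, over these slots, of $\rho_i^M$ for the model used. If $\nu_i\ge4BH$, record the first $\lceil\nu_i/4\rceil$ observations of $i$ in this stage.

**Safeguard.** Let $\bar F_i$ be the empirical distribution function of all $n$ observations of channel $i$ so far. At the start of each phase, delete every model for which some observed channel satisfies
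$$\|M_i-\bar F_i\|_\infty>\sqrt{\ln(10Nn^2/\delta)/(2n)}.$$
If $\mathcal M$ becomes empty, or a run supplies too few observations for a record, switch permanently to the myopic policy. It uses $\pi_{\bar F}$ in each slot, with arbitrary laws for unobserved channels.

All choices of models are selections from Borel sets or approximate minimizations over them. They can be made universally measurable [19, Props. 7.49–7.50].

### B. Convergence Analysis

**Theorem 1:** There are absolute constants $B$ and $C$ such that the following holds for every $N\ge2$, all $\beta,\delta\in(0,1)$, and every instance of Section III. With probability at least $1-\delta$, ME-OSP satisfies
$$\Delta_j\le C\sqrt{\frac{N\ln(eN/K)+(N/K)\ln(\ln(3j)/\delta)}{j}}\qquad\text{for all }j\ge1.\tag{7}$$
If $K=N$ and $F_i(0)>0$ for every $i$, then also $\Delta_j\to0$ almost surely.

The proof uses five further lemmas. Their implicit constants do not depend on $B$ once $B$ is large enough. We first check that the true model is likely to pass the tests.

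**Lemma 3:** On a record of $n\ge K$ independent samples, the score of $F$ exceeds $z$ with probability at most $4e^{-z}$. Inequality (5) fails for $F$ with probability at most $4e^{-H}$.

*Proof:* Let $\hat U$ be the empirical distribution function of $n$ uniform variables. For $v,z>0$,
$$\Pr\Big[\sup_{0\le x\le\min\{v,1\}}|\hat U(x)-x|>3\sqrt{vz/n}+z/n\Big]\le2e^{-z}.\tag{8}$$
For $v>1/2$, this follows from the DKW inequality $\Pr[\sup_x|\hat U(x)-x|>y]\le2e^{-2ny^2}$ [17].

For $v\le1/2$, use the martingale $(\hat U(x)-x)/(1-x)$ [18]. By Bernstein's inequality, the Chernoff bound for $\hat U(v)-v$ at deviation $\sqrt{2vz/n}+z/(3n)$ is at most $e^{-z}$ on each side. Doob's inequality extends this bound to the running maximum of the martingale. Since $1/(1-v)\le2$, we get (8).

Represent $\hat F(x)$ as $\hat U(F_i(x))$. For $z\ge1$, apply the reflected version of (8) with parameters $(e^{a+1}/K,\,z+a)$ for $a=0,1,\dots$. The total failure probability is at most $4e^{-z}$. Given $u=p_i^F(x)+1/K$, take $a=\lfloor\ln(Ku)\rfloor$. The deviation at $x$ is at most
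$$3\sqrt{eu(z+\ln(Ku))/n}+(z+\ln(Ku))/n\le6\psi(u,z,n),$$
because $\ln(Ku)\le nu$. For $z<1$, the claim is trivial.

For (5), apply (8) with parameters $(8^ah,\,2^aH)$. The total failure probability is at most $4e^{-H}$. Take the least $a\ge0$ with $F_i(x)\le8^ah$. The deviation is at most $4^{a+1}h\le16(F_i(x)+h)^{2/3}h^{1/3}$. ∎

**Lemma 4:** Let $M,M'\in\mathcal M$. Consider a current record for channel $i$, of size $n$, and let $z$ be the sum of their scores on it. Put $u=p_i^M(x)+1/K$ and $u'=p_i^{M'}(x)+1/K$. Then
$$u'\lesssim u+z/n,\qquad|u'-u|\lesssim\psi(u,z,n).\tag{9}$$
Both bounds also hold with $g$ in place of $p$. Moreover, with $h=H/n$,
$$|M'_i(x)-M_i(x)|\lesssim(M_i(x)+h)^{2/3}h^{1/3}.\tag{10}$$

*Proof:* By (4), $|u'-u|\le6\psi(u,z,n)+6\psi(u',z,n)$. If $u'\le2u$, use $\psi(2u,z,n)\le2\psi(u,z,n)$. Otherwise,
$$u'/2\le12\big(\sqrt{u'z/n}+u'\sqrt{K/n}+z/n\big).$$
Since $K/n\le1/B$, this gives $u'\lesssim z/n$, and (9) follows.

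For $g$, write $g_i^M(t)+1/K=\int_0^1(p_i^M(x)\mathbf 1\{x>t\}+1/K)\,dx$. Integrate (9) and apply Jensen's inequality.

For (10), put $y=M_i(x)+h$ and $y'=M'_i(x)+h$. By (5), $|y'-y|\le16h^{1/3}(y^{2/3}+y'^{2/3})$. This suffices if $y'\le2y$. Otherwise it gives $y'\lesssim h\le y^{2/3}h^{1/3}$. ∎

Call step $k$ of $\pi_M$ *covered* if its channel has a record of size at least $BHQ_k^M/\epsilon$.

**Lemma 5:** Let $M,M'\in\mathcal M$.

(a) If step $k$ of $\pi_M$ is active and all earlier steps are covered, then $Q_k/2\le Q'_k\le2Q_k$.

(b) Suppose all active steps are covered, and let $\kappa$ be the last one. If $\kappa<K$, then $Q'_{\kappa+1}\lesssim\epsilon$. In either case, every set $S$ of channels satisfies
$$\Pr\nolimits^{M'}[\pi_M\text{ accesses a channel of }S]\lesssim\epsilon+\sum_{i\in S}b_i^M .\tag{11}$$

*Proof:* At each covered step $l$, choose a covering record. Let $n_l$ be its size, $z_l$ the sum of the two scores, and $h_l=H/n_l$. The score test gives $\sum_lz_l\le2H$.

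For $l<k$, put $f_l=1-p_l$ and $w_l=(\epsilon/Q_{l+1})^{1/3}\le1$, with $w_0=\epsilon^{1/3}$. Coverage gives $h_l/f_l\le w_l^3/B$.

If $p_l\ge1/2$, then (10) gives $|f'_l-f_l|/f_l\lesssim B^{-1/3}w_lp_l$. If $p_l<1/2$, use (9) and $\psi(u,z_l,n_l)\le2\sqrt{h_l}(u+z_l/H)$, which holds since $K\le H$. In both cases,
$$\frac{|f'_l-f_l|}{f_l}\lesssim B^{-1/3}\Big(w_lp_l+\frac1K+\frac{z_l}H\Big).$$
Now $w_l-w_{l-1}=w_l(1-f_l^{1/3})\ge w_lp_l/3$, so $\sum_{l<k}w_lp_l\le3$. For large $B$, the relative errors sum to at most $1/2$. Multiplying the ratios $f'_l/f_l$ proves (a).

If $\kappa<K$, then (a) and (10) give $Q'_{\kappa+1}\lesssim Q_\kappa(1-p_\kappa+h_\kappa)\le2\epsilon$. This also bounds the probability of accessing at an inactive step. At an active step, (a) and (9) give
$$Q'_lp'_l\lesssim Q_lp_l+1/K+\epsilon z_l/H .$$
Summing over the steps with $\phi_l\in S$ proves (11). ∎

We next show that the three stages supply the required observations.

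**Lemma 6:** During Stage 2, for every $M\in\mathcal M$, every active step whose channel has a record is covered. After Stage 2, all active steps are covered.

If the phase is completed, let $n_i$ be the larger record size of channel $i$. Every surviving $M$ satisfies
$$\sum_{k\text{ active}}\frac{A_k^2(g_k+1/K)}{n_{\phi_k}}\lesssim\frac1m .\tag{12}$$

*Proof:* Coverage is immediate for light channels. Suppose the channel at an active step $k$ was recorded in Stage 2, with selected value $\rho$. At that time $M$ belonged to $\mathcal M$, and its first unrecorded step was some $k'\le k$. Maximality of $\rho$ gives $Q_k\le Q_{k'}<2\rho$, so step $k$ is covered. The stage ends only when no active step is unrecorded.

Optimality of $\bar\rho$ in the direction of $\rho^M$ gives $\sum_i\omega_i\rho_i^M/\bar\rho_i\le W$. Also $\nu_i\ge Wm\bar\rho_i$. At active steps $n_i\ge\nu_i/4$, since the first record suffices when $\nu_i<4BH$. Together with coverage, this gives
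$$\frac{Q_k}{n_{\phi_k}}\le\frac1{\epsilon m}\ \ (k\text{ active}),\qquad\sum_{k\text{ active}}\frac{\omega_{\phi_k}Q_k}{n_{\phi_k}}\le\frac8m .\tag{13}$$
Since $\omega_i\ge1/K$, the terms with $1/K$ in (12) are controlled. We divide the remaining terms into three groups.

*1) Steps with $A_k\le\epsilon$.* By (1), their values $A_kg_k$ sum to at most $\epsilon$. By (13), they contribute at most $1/m$.

*2) Steps of level $s$ with $\phi_k\notin R_s$.* The slots using $\pi_{G^s}$ ensure $n_{\phi_k}\ge2^{-3s/2}m/4$. By (1), the values $A_k^2g_k$ at level $s$ sum to at most $4^{1-s}$. The contribution is at most $16\cdot2^{-s/2}/m$, which is summable over $s$.

*3) Steps of level $s$ with $i=\phi_k\in R_s$.* Let $n_i^\circ$ be the size of the first record of $i$, and let $z_{i,s}$ be the sum of the scores of $M$ and $G^s$ on it. We have $t_k\ge\tau_s-1/K$, and $g_i^M$ is nonincreasing and 1-Lipschitz. Lemma 4, applied at the start of Stage 3, gives
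$$g_k\le g_i^M(\tau_s)+1/K\lesssim g_i^{G^s}(\tau_s)+1/K+z_{i,s}/n_i^\circ .$$
Since $A_k\le2A_{k_s}^{G^s}$ and $\beta\le1/K$, we have $A_kg_i^{G^s}(\tau_s)\le2\omega_i$.

If $i$ is heavy, coverage gives $A_kz_{i,s}/n_i^\circ\le2\epsilon\le2\omega_i$. If $i$ is light, then $n_i^\circ=BH/\epsilon$. In either case,
$$A_kg_k\lesssim\omega_i+2^{-s}\epsilon z_{i,s}/H .$$
Multiply by $A_k/n_i\le Q_k/n_i$ and sum. For each $s$, the scores $z_{i,s}$ involved total at most $2H$. By (13), the result is $\lesssim(1+\sum_s2^{-s})/m$. ∎

**Lemma 7:** Any two models surviving a completed phase satisfy
$$|V^{M'}(\pi_M)-V^M(\pi_M)|\lesssim\epsilon .$$

*Proof:* Apply (2) with $\kappa$ the last active step, followed by Lemmas 4 and 5. Use the larger record of each channel, with score sum $z_k$. Up to an absolute factor, the difference is at most
$$\epsilon+\sum_{k\le\kappa}A_k\psi(g_k+1/K,z_k,n_{\phi_k}).$$
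By Cauchy–Schwarz and (13), the sum is at most
$$\left(\sum_{k\le\kappa}\frac{A_k^2(g_k+1/K)}{n_{\phi_k}}\right)^{1/2}\left(\sum_{k\le\kappa}\big(z_k+\ln(1+Kg_k)\big)\right)^{1/2}+\frac{2H}{\epsilon m}.$$
By (12), (1) and the score test, this is $\lesssim\sqrt{H/m}+H/(\epsilon m)\lesssim\epsilon$. ∎

*Proof of Theorem 1:* We treat the failure probability, the loss within a phase, the phase lengths, and almost sure convergence in turn.

*1) Failure probability.* A *failure* is the deletion of $F$ or a shortage of observations. We bound the probability that the first failure is caused by the records of phase $r$.

Assign each potential record its own independent sequence of samples, which supplies the channel's observations during the corresponding run. Define the score from this sequence, whether or not the run reveals enough of it. The record size is fixed before any entry is seen. Lemma 3 therefore applies conditionally on the past, and the score $Z$ of $F$ satisfies $E[e^{Z/2}\mid\text{past}]\le5$.

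A fixed set of $K$ channels has at most $2K$ records. By iterated conditioning and Markov's inequality, its scores exceed $H$ in total with probability at most $25^Ke^{-H/2}$. There are at most $(eN/K)^K$ such sets.

Before the first failure, Lemmas 5(a) and 6 apply with $M'=F$. A Stage 2 run then has expected count at least twice its record size. In Stage 3, channel $i$ has expected count at least $\nu_i/2$. A sum of independent indicators with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Each shortage therefore has probability at most $e^{-H}$.

There are at most $2N$ records. Including test (5), the probability for phase $r$ is at most
$$(25eN/K)^Ke^{-H/2}+10Ne^{-H}\le(eN/K)^{5K}e^{-H/2}\le\frac{\delta}{er^2},$$
where we used $(eN/K)^K\ge\max\{e^K,eN\}$.

By the DKW inequality and a union bound over channels and sample sizes, the safeguard deletes $F$ with probability at most $\sum_n\delta/(5n^2)$. The total is $(1/e+1/5)(\pi^2/6)\delta<\delta$.

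*2) Loss within a phase.* Suppose there is no failure. Every loss in phase 1 is at most $1=2\epsilon$. In a later phase, each model $M$ used has survived the preceding phase together with $F$. Since $V^M(\pi_F)\le V^M(\pi_M)$, Lemma 7 gives
$$V^F(\pi_F)-V^F(\pi_M)\le[V^F(\pi_F)-V^M(\pi_F)]+[V^M(\pi_M)-V^F(\pi_M)]\lesssim\epsilon .\tag{14}$$

Now compare the strategy for batch $S$ with $\pi_G$ on the same channel realization. If $\pi_G$ accesses outside $S$, that access is delayed by at most $|S|$ steps, at a cost of at most $|S|\beta$. This remains true if it is pushed beyond step $K$, since its delayed coefficient would be negative. The additional expected loss is thus at most
$$|S|\beta+\Pr\nolimits^F[\pi_G\text{ accesses a channel of }S].\tag{15}$$
By (11) for the preceding phase, this is $\lesssim\epsilon$. Hence every slot of phase $r$ has $\Delta_j\lesssim2^{-r}$.

*3) Phase lengths.* Stages 1 and 2 contain $O(N/(K\epsilon))$ runs of $O(BH/\epsilon)$ slots each. Stage 3 takes at least $m$ slots. By (6) and $m\ge K$, it takes at most $Wm+N+1+O(m)=O(Nm/K)$ slots.

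Now fix $B$. A slot $j$ in phase $r$ satisfies
$$4^{r-1}\le j\lesssim(N/K)H4^r .$$
Therefore $r\le\ln(3j)$ and $2^{-r}\lesssim\sqrt{NH/(Kj)}$. Substituting $H$ proves (7).

*4) Almost sure convergence.* Let $K=N$ and all $F_i(0)>0$. Every strategy senses all channels with probability at least $\prod_iF_i(0)$. So each channel is observed infinitely often, and $\|\bar F_i-F_i\|_\infty\to0$ almost surely.

Let $M$ be the model underlying slot $j$, and put $d_j=\max_i\|M_i-F_i\|_\infty$. Whether or not the policy switches to the myopic rule, the safeguard ensures $d_j\to0$. By (2) and the first inequality in (14), $\pi_M$ loses at most $2Kd_j$. Coupling the $K$ threshold comparisons bounds (15) by $2\epsilon+Kd_j$. If batch strategies are used indefinitely, then $\epsilon\to0$. Thus $\Delta_j\to0$. ∎

## VI. Performance Evaluations

We evaluate ME-OSP analytically, against known regret bounds and against all possible policies.

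### A. Regret Analysis

**Corollary 1:** With probability at least $1-\delta$, for all $L$,
$$\mathrm{Reg}(L)\lesssim\sqrt{L\big(N\ln(eN/K)+(N/K)\ln(\ln(3L)/\delta)\big)}.$$
For a given $L\ge2$, the choice $\delta=1/L$ yields
$$E\,\mathrm{Reg}(L)\lesssim\sqrt{NL\big(\ln(eN/K)+(\ln L)/K\big)}.\tag{16}$$

*Proof:* Sum (7). The failure event adds at most $\delta L$ to the expectation. ∎

By (3), the value of $\pi_M$ cannot decrease when the channel laws become stochastically larger. This is the strong monotonicity under which [8], [9] give expected regret $O(\sqrt{NL}\ln^{3/2}(2NL))$. Bound (16) is smaller by a factor of order at least $\ln(2NL)$. It is $O(\sqrt{NL})$ when $N=O(K)$ and $\ln L=O(K)$.

### B. Lower Bound on the Convergence Rate

**Theorem 2:** Fix $q_{\max}>0$. There is $c>0$, depending only on $q_{\max}$, such that the following holds. Let $N\ge2$, $\beta\le1/2$, $\delta\le1/25$ and $j\ge1$. For every policy, possibly randomized, some Rayleigh instance satisfies
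$$\Pr\left[\Delta_j\ge c\min\left\{1,\sqrt{\frac{N+(N/K)\ln(1/\delta)}j}\right\}\right]>\delta .$$

*Proof:* Constants in this proof may depend on $q_{\max}$. Give every channel idle probability $\theta=a/K$, where $a\le1/2$ is a small constant chosen below. Channels in a set $S$ have mean SNR $1/(1-\eta)$, with $0<\eta\le1/2$. The others have mean SNR 1.

For one observation, the Kullback–Leibler divergence from the law outside $S$ to the law inside $S$ is at most
$$\theta(-\ln(1-\eta)-\eta)\le\eta^2/K .\tag{17}$$

Put $k_0=\lfloor K/2\rfloor\ge K/3$. For an order, let $T$ be the set of its first $k_0$ channels, and let $d=\min\{|S\setminus T|,|T\setminus S|\}$.

*1) Misplaced channels cause loss.* Put $\xi(x)=(1+q_{\max})^x-1$. Outside $S$, $p_i^F(x)=\theta e^{-\xi(x)}$ for $0\le x<1$. Membership in $S$ increases $g_i^F(t)$ by $\theta D(t)$, where
$$D(t)=\int_t^1\big(e^{-(1-\eta)\xi(x)}-e^{-\xi(x)}\big)\,dx .$$
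The integrand lies between $\eta\xi e^{-\xi}$ and $\eta\xi$. Thus $D(0)=\Theta(\eta)$ and $D(t)=D(0)(1+O(t^2))$.

For a fixed order, the optimal thresholds $t_k$ are at most $K\theta=a$. Let $e_k$ be the optimal value from step $k$ minus its value when $S=\emptyset$. For a channel outside $S$, the map $y\mapsto E\max\{c_kX_i,y\}$ has slope $1-\theta+O(a\theta)$ on $[0,ac_k]$. Hence
$$e_k=c_k\theta D(t_k)\mathbf 1\{\phi_k\in S\}+(1-\theta+O(a\theta))e_{k+1}.$$
With $w_k=c_k(1-\theta)^{k-1}$, iteration gives
$$e_1=\theta D(0)\Big(\sum_{k:\,\phi_k\in S}w_k+O(a^2K)\Big).\tag{18}$$
When $S=\emptyset$, all orders have the same value.

For $k\le k_0$, we have $w_k-w_{k+1}\ge\theta w_k\ge\theta/4$. Exchange $d$ channels of $T\setminus S$ with $d$ channels of $S\setminus T$. The latter had weight at most $w_{k_0+1}$, so the sum in (18) increases by at least $(\theta/4)(1+\dots+d)\ge\theta d^2/8$.

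If $d\ge k_0/20$, this increase is at least $aK/28800$. Fix $a$ small enough that it dominates the error terms in (18). Then, whatever thresholds the strategy uses,
$$d\ge k_0/20\quad\Longrightarrow\quad\text{loss}\ge c'\eta\tag{19}$$
for a constant $c'>0$. From now on, $T$ and $d$ refer to slot $j$.

*2) The term $N$.* Include each channel in $S$ independently with probability $\alpha=k_0/N\le1/2$. Let $P_i^0$ and $P_i^1$ be the laws of the history given $i\notin S$ and $i\in S$.

There are at most $jK$ observations in total, and conditioning on $i\notin S$ at most doubles the expected count of $i$. By (17), the chain rule and convexity of divergence,
$$\sum_i\mathrm{KL}(P_i^0\|P_i^1)\le2j\eta^2 .$$
Pinsker's inequality bounds the average total variation distance by $\eta\sqrt{j/N}$. For $\eta=0.03\min\{1,\sqrt{N/j}\}$, it follows that
$$E|S\cap T|=\alpha\sum_iP_i^1[i\in T]\le\alpha\big(k_0+N\eta\sqrt{j/N}\big)\le0.53k_0 .$$

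Also $E\min\{|S|,k_0\}\ge0.63k_0$. For $k_0=1$, this expectation is at least $1-1/e$. For $k_0\ge2$, it equals $k_0-\frac12E\big||S|-k_0\big|\ge k_0-\frac12\sqrt{k_0}$.

Since $d=\min\{|S|,k_0\}-|S\cap T|$, we obtain $Ed\ge0.1k_0$. As $d\le k_0$, some fixed $S$ has $\Pr[d\ge k_0/20]\ge1/20>\delta$.

*3) The confidence term.* Take $J=\lfloor N/k_0\rfloor\ge2$ disjoint sets $S_1,\dots,S_J$ of size $k_0$. Note that $J-1\ge N/(2K)$. The events $\mathcal E_b=\{|T\cap S_b|>k_0/2\}$ are disjoint, so at least $J-1$ of them have probability at most $1/2$ when $S=\emptyset$.

Among those sets, some $S_b$ receives at most $2jK^2/N$ observations in expectation. By (17),
$$\mathrm{KL}(P_\emptyset\|P_{S_b})\le2jK\eta^2/N .$$
If $P_{S_b}[\mathcal E_b^c]\le\delta$, data processing bounds this divergence below by $\frac12\ln(1/\delta)-\ln2\ge\frac14\ln(1/\delta)$. This is impossible for
$$\eta=\tfrac13\min\Big\{1,\sqrt{N\ln(1/\delta)/(Kj)}\Big\}.$$
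Hence $d\ge k_0/2$ with probability greater than $\delta$ when $S=S_b$.

Apply (19) to whichever construction has the larger $\eta$. ∎

### C. Discussion

*1) Tightness:* Under the assumptions of Theorem 2, suppose that $\ln(3j)\le e^K/\delta$. The iterated logarithm in (7) is then absorbed by the other terms. Together with $\Delta_j\le1$, Theorem 1 is optimal up to a constant if $N=O(K)$ or $\ln(1/\delta)\ge K\ln(eN/K)$. In the remaining cases, the two bounds differ by at most $O(\sqrt{\ln(eN/K)})$. We do not close this gap, or determine whether the iterated logarithm is needed for larger $j$.

*2) Computation:* ME-OSP searches over a set of distributions, and we have not optimized its constants. The policies of [8], [9] need only an offline optimizer. Whether such a policy can attain (7) remains open.

## VII. Conclusion

For independent channels with bounded rates, the sensing order and accessing rule can be learned so that, with probability $1-\delta$, every strategy used meets an explicit, vanishing loss bound. The coefficient of $\ln(1/\delta)$ in the squared bound is of order $N/K$. For $K\ge2$, this order cannot be improved, even on Rayleigh channels. The result replaces the convergence claim for IE-OSP and sharpens the known regret bounds for *s*-SPA.
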